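# The price of adaptation in Poisson regression from absolutely regular observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_i,Y_i)$ be a stationary $\beta$-mixing sequence in which $X_i$ has a known law and $Y_i$, given $X_i$, is Poisson with bounded mean $\lambda(X_i)$. The counts need not be conditionally independent. If the mixing coefficients are summable and the smoothness of $\lambda$ is known, the $L^2$ rate of the independent case is attainable. We show that adaptation can nevertheless have a cost, and we compute it.

For every summable bound $(\beta_k)$ on the coefficients and every sample size, we determine up to constants the best factor in an oracle inequality over dyadic histograms. An estimator that knows $(\beta_k)$ and a bound on $\lambda$ attains this factor for all nested models satisfying the usual sup-norm condition. The factor stays bounded if and only if $\sum_{k\ge j}\beta_k=O(1/\log j)$.

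If only the sum of the coefficients is bounded, the optimal adaptive rate over Sobolev ellipsoids of smoothness $p>1/2$ is $(\log n/n)^{2p/(2p+1)}$. Kroll obtained this rate for conditionally independent counts and $\beta_k\lesssim k^{-9}$. Our lower bounds for adaptation do not apply to that smaller model. There we show that, for his estimator and uniformly over the covariate process, the exponent $9$ cannot be lowered below $3$.

## 1. Introduction

We study the estimation of a function $\lambda:\mathbb X\to[0,\infty)$ from a stretch $(X_1,Y_1),\dots,(X_n,Y_n)$ of a stationary sequence, where $Y_i$ given $X_i$ is Poisson with parameter $\lambda(X_i)$. The loss is the integrated squared error. Our question is how much is lost, under weak dependence, by not knowing which of several nested models to use.

Kroll [Kr] treats this problem when the covariates are $\beta$-mixing and the counts are conditionally independent. For a model of dimension $D$ he obtains the variance term $D/n$ as soon as $\sum_k\beta_k<\infty$. His data-driven choice of the model needs $\beta_k\lesssim k^{-9}$ and gives $D\log n/n$. He asks whether the logarithm is necessary.

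We examine how far these results extend when mixing is assumed of the pairs $(X_i,Y_i)$, which contains his setting. Both bounds then hold, for suitable estimators, under summability alone. In this generality the logarithm cannot be removed. More precisely, we find the exact order of the loss for each summable sequence $(\beta_k)$. For example:

| Assumption on the coefficients | Best factor in the oracle inequality |
|---|---|
| $\sum_{k\ge j}\beta_k\lesssim 1/\log j$ | $1$ |
| $\beta_k\le (k+1)^{-1}\log^{-a}(k+e)$, $1<a<2$ | $(\log n)^{2-a}$ |

Viennet [Vi] showed that summability preserves the $L^2$ rates of density estimation. Adaptive versions have been proved under geometric or sufficiently fast polynomial mixing; see [BCV], [CM], [Ler] and [AJ]. Rates of the independent case can even survive without summability [DM]. Logarithmic costs of adaptation are classical for estimation at a point [Lep], [BL], and occur under $L^2$ loss in severely ill-posed inverse problems [Ts]. We have not found in the literature a lower bound showing that summable mixing creates such a cost, or a necessary and sufficient mixing condition for its absence.

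The mechanism is as follows. To reject a needlessly large model of dimension $D$, one must control its error outside an event of probability $D^{-c}$. At this level the squared error is the total variance plus $\log D$ times the largest variance in one direction. For independent data these variances are of order $D/n$ and $1/n$. Under summable mixing the first is unchanged, but the second can reach $n^{-1}\sum_k\min(1,D\beta_k)$. We construct processes for which no estimator can reduce it.

Several ingredients are borrowed. Processes that stay in one state for a long time are a standard test of mixing conditions [DMR], and our two-point argument is of the type in [Lep] and [BL]. The estimator combines the median-of-means method of Lugosi and Mendelson [LM] with the selection rule of Goldenshluger and Lepski [GL]. The main new step is to spread a perturbation of $\lambda$ over runs of all lengths, so that the law of $Y_i$ given $X_i$ stays exactly Poisson and any prescribed mixing bound is respected.

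Section 2 fixes the framework. Section 3 contains the matching upper and lower bounds. Section 4 returns to conditionally independent counts, and Section 5 lists open questions. The proofs are in the appendix.

## 2. Methodology

### 2.1. Notation

Let $\mathbb P$ be a known probability measure on a Polish space $\mathbb X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mathbb P)$. In all lower bounds, $\mathbb X=[0,1]$ with Lebesgue measure. The Poisson law with mean $\mu$ is $\mathsf P_\mu$, and $\ell_D=\log(eD)$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. Throughout, $0\le\lambda\le\xi$ for a known $\xi\ge1$.

### 2.2. Projection estimators

We use the models of [Kr], restricted to dimension at most $n$.

**Assumption 2.1.** The spaces $S_{\mathfrak m}\subset L^2(\mathbb P)$, $\mathfrak m\in\mathcal M_n$, are distinct and nested, with dimensions $1\le D_{\mathfrak m}\le n$. Moreover $\|f\|_\infty\le\Phi\sqrt{D_{\mathfrak m}}\|f\|$ for all $f\in S_{\mathfrak m}$.

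Equivalently, every orthonormal basis $(\phi_\eta)$ of $S_{\mathfrak m}$ satisfies $\sum_\eta\phi_\eta^2\le\Phi^2D_{\mathfrak m}$. In particular $\Phi\ge1$. Trigonometric polynomials and regular dyadic histograms have $\Phi=1$. We order the models by inclusion, write $P_{\mathfrak m}$ for the orthogonal projection onto $S_{\mathfrak m}$, and put $\lambda_{\mathfrak m}=P_{\mathfrak m}\lambda$.

Summability controls the covariances of bounded variables only, so we transform the counts. Put
$$\psi(y)=\xi\{1-(1-1/\xi)^y\}\in[0,\xi],\qquad g(t)=\xi(1-e^{-t/\xi})\quad(0\le t\le\xi),$$
with $0^0=1$. The Poisson generating function gives $\mathbb E[\psi(Y_i)\mid X_i]=g(\lambda(X_i))$. Hence
$$V_i=\psi(Y_i)\sum_\eta\phi_\eta(X_i)\phi_\eta\in S_{\mathfrak m}\quad\text{has mean}\quad\vartheta_{\mathfrak m}=P_{\mathfrak m}(g\circ\lambda).$$

Extend $g$ affinely to a $C^1$ function on $\mathbb R$, so that $1/e\le g'\le1$. On $S_{\mathfrak m}$, the map $T_{\mathfrak m}f=P_{\mathfrak m}(g\circ f)$ is the gradient of a $1/e$-strongly convex function. It is therefore a bijection with $e$-Lipschitz inverse. Since $\|T_{\mathfrak m}\lambda_{\mathfrak m}-\vartheta_{\mathfrak m}\|\le\|\lambda-\lambda_{\mathfrak m}\|$, we get the usual Galerkin estimate
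$$\|T_{\mathfrak m}^{-1}t-\lambda\|\le4\|\lambda-\lambda_{\mathfrak m}\|+3\|t-\vartheta_{\mathfrak m}\|\qquad(t\in S_{\mathfrak m}).\tag{2.1}$$

### 2.3. Dependency assumptions

Write $Z_i=(X_i,Y_i)$. For $k\ge1$, the $k$-th mixing coefficient of $(Z_i)_{i\in\mathbb Z}$ is the total variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge k}$ and the product of their laws. The coefficient of order $0$ is set to $1$.

An *envelope* is a non-increasing sequence $\beta=(\beta_k)_{k\ge0}$ of non-negative numbers with $\beta_0=1$ and $B=\sum_{k\ge0}\beta_k<\infty$. It satisfies $\beta_k\le B/(k+1)$.

**Definition 2.2.** $\mathcal Q(\beta,\xi)$ is the set of laws of strictly stationary sequences $(Z_i)$ such that:

- $X_i\sim\mathbb P$;
- $Y_i$ given $X_i$ has law $\mathsf P_{\lambda(X_i)}$, for some $0\le\lambda\le\xi$;
- the mixing coefficients are bounded by $\beta$.

### 2.4. The price of adaptation

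The best factor in an oracle inequality is
$$\mathcal C_n=\inf_{\widetilde\lambda}\ \sup_{\mathbb Q\in\mathcal Q(\beta,\xi)}\frac{\mathbb E_{\mathbb Q}\|\widetilde\lambda-\lambda\|^2}{\min_{\mathfrak m\in\mathcal M_n}\{\|\lambda-\lambda_{\mathfrak m}\|^2+D_{\mathfrak m}/n\}},$$
where the infimum runs over all estimators. We shall compare it with
$$\Pi_n=\max_{1\le D\le n}\pi_n(D),\qquad\pi_n(D)=\ell_D\sum_{k\ge0:\ n\beta_k>k\ell_D}\min(1/D,\beta_k).\tag{2.2}$$
The sum runs over $0\le k<q$, where
$$q=\min\{k\ge1:\ \beta_k\le k\ell_D/n\}\le n.$$
With $w=\sum_{k<q}\min(1,D\beta_k)$ we thus have $D\pi_n(D)=\ell_Dw$. Note that $\Pi_n\ge1$ and $\pi_n(D)\le B\ell_D$.

## 3. Dependent observations

### 3.1. Upper bound

For a fixed model, dependence costs only the constant $B$.

**Proposition 3.1.** Under Assumption 2.1, for every law in $\mathcal Q(\beta,\xi)$ and every $\mathfrak m$,
$$\mathbb E\Big\|T_{\mathfrak m}^{-1}\Big(\frac1n\sum_{i=1}^nV_i\Big)-\lambda\Big\|^2\le32\|\lambda-\lambda_{\mathfrak m}\|^2+72\,\xi^2\Phi^2B\,\frac{D_{\mathfrak m}}n.$$

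Any growth of $\mathcal C_n$ is therefore caused by the choice of the model.

### 3.2. Adaptive estimation

Fix weights $\omega_{\mathfrak m}\ge B+\pi_n(D_{\mathfrak m})$ and put
$$r_{\mathfrak m}=24000\,\xi\Phi\sqrt{\omega_{\mathfrak m}D_{\mathfrak m}/n}.$$
No constant has been optimized. For $n<10^5$ set $\widetilde\lambda=0$. Otherwise cut the sample into five consecutive segments of length $\lfloor n/5\rfloor$, and call the first, third and fifth the three *parts*.

For a model $\mathfrak m$, let $K=\lceil400\,\ell_{D_{\mathfrak m}}\rceil$ and $N=\lfloor n/(10K)\rfloor$, so that $N\ge n/(20K)$. From the start of each part take $K$ blocks of length $N$, separated by gaps of length $N$. Let $\bar V_1,\dots,\bar V_{3K}$ be the averages of the $V_i$ over these blocks. Define
$$\widehat\vartheta_{\mathfrak m}\in\operatorname*{argmin}_{t\in S_{\mathfrak m}}\ \sup_{u\in S_{\mathfrak m},\,\|u\|=1}\big|\langle t,u\rangle-\operatorname{med}_l\langle\bar V_l,u\rangle\big|,\qquad\widehat\lambda_{\mathfrak m}=T_{\mathfrak m}^{-1}\widehat\vartheta_{\mathfrak m}.$$
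The model is selected by
$$\widehat{\mathfrak m}\in\operatorname*{argmin}_{\mathfrak m}\{A(\mathfrak m)+r_{\mathfrak m}\},\qquad A(\mathfrak m)=\max_{\mathfrak m'\ge\mathfrak m}\big(\|\widehat\lambda_{\mathfrak m'}-\widehat\lambda_{\mathfrak m}\|-r_{\mathfrak m'}\big)_+.$$
Finally, $\widetilde\lambda$ is $\widehat\lambda_{\widehat{\mathfrak m}}$ truncated to $[0,\xi]$.

**Theorem 3.2.** There is a numerical constant $C$ such that, under Assumption 2.1, for every law in $\mathcal Q(\beta,\xi)$,
$$\mathbb E\|\widetilde\lambda-\lambda\|^2\le C\min_{\mathfrak m\in\mathcal M_n}\Big\{\|\lambda-\lambda_{\mathfrak m}\|^2+\xi^2\Phi^2\,\frac{\omega_{\mathfrak m}D_{\mathfrak m}}n\Big\}+\frac{C\xi^2B^2}n.$$

**Remark 3.3.** The weights $\omega_{\mathfrak m}=2B\ell_{D_{\mathfrak m}}$ require only a bound on the sum of the coefficients. Moreover, $\sum_k\min(1/D,\beta_k)\to0$ as $D\to\infty$, so $\Pi_n=o(\log n)$ for each fixed envelope. The weights $\omega_{\mathfrak m}=\log(en)$, which use no knowledge of the mixing, are therefore admissible for all large $n$.

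### 3.3. Lower bound

The next theorem shows that an estimator which is accurate at a constant function must miss a bump of squared norm of order $D\pi_n(D)/n$.

**Theorem 3.4.** Let $1\le D\le n$ and $0<\varepsilon\le1$. Let $\varphi:\mathbb R\to[0,1]$ be measurable and vanish outside $[0,1]$. There are $h\in\{1/D,2/D,\dots,1\}$ and $\delta\in(0,1]$ with
$$\delta^2h=\frac{\varepsilon D\pi_n(D)}{128\,n},$$
and laws $\mathbb Q_0,\mathbb Q_1\in\mathcal Q(\beta,2)$ with regression functions $\lambda_0\equiv1$ and $\lambda_1=1+\delta\varphi(\cdot/h)$, such that every estimator satisfies
$$\mathbb E_1\|\widetilde\lambda-\lambda_1\|^2\ge\frac{\Delta^2}8\qquad\text{or}\qquad\mathbb E_0\|\widetilde\lambda-\lambda_0\|^2\ge\frac{\Delta^2}{16\,(eD)^{\varepsilon}},$$
where $\Delta=\|\lambda_1-\lambda_0\|$. The covariate process has the same law under $\mathbb Q_0$ and $\mathbb Q_1$.

Together, the two theorems give our main result.

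**Theorem 3.5.** There are numerical constants $c,C>0$ such that the following holds for every envelope $\beta$.

(a) For every $n$ and every collection satisfying Assumption 2.1, $\mathcal C_n\le C\xi^2\Phi^2B^2\,\Pi_n$.

(b) For every $n$, every $\xi\ge2$, and the regular histograms with $1,2,4,\dots,2^{\lfloor\log_2n\rfloor}$ cells, $\mathcal C_n\ge c\,\Pi_n$.

(c) The sequence $(\Pi_n)$ is bounded if and only if $\sum_{k\ge j}\beta_k=O(1/\log j)$.

**Example 3.6.** Let $\beta_k=(k+1)^{-1}\log^{-a}(k+e)$ with $a>1$. Splitting the sum in (2.2) at $\sqrt D$ gives $\pi_n(D)\lesssim\ell_D^{2-a}$.

Conversely, fix $0<u<u'<1/2$ and let $D\le n^u$. For large $n$, each $k\in[n^u,n^{u'}]$ contributes $\beta_k$ to the sum. Hence $\pi_n(D)\gtrsim\ell_D(\log n)^{1-a}$.

Thus $\Pi_n\asymp(\log n)^{2-a}$ for $1<a<2$, and $\Pi_n\asymp1$ for $a\ge2$.

### 3.4. Lower bound for Sobolev ellipsoids

Fix $R>1$ and $\xi\ge2$. In terms of the coefficients $\theta_j$ of $\lambda$ in the trigonometric basis, let
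$$\Theta_p=\Big\{\lambda:\ 0\le\lambda\le\xi,\ \ \theta_0^2+\sum_{j\ne0}|j|^{2p}\theta_j^2\le R\Big\},\qquad\alpha=\frac{2p}{2p+1}.$$
For known $p$, Proposition 3.1 gives the rate $n^{-\alpha}$ of the independent case.

Given a family $\mathcal Q$ of laws, consider the following property of a sequence of estimators:
$$\sup_{\mathbb Q\in\mathcal Q:\ \lambda\equiv1}\mathbb E_{\mathbb Q}\|\widetilde\lambda_n-1\|^2=O(n^{-\alpha-\eta})\quad\text{for some }\eta>0.\tag{3.1}$$
It holds for every estimator that attains the rate of some smoother class $\Theta_{p'}$, $p'>p$, up to logarithms.

**Theorem 3.7.** Consider either of the following cases.

(i) $\mathcal Q$ is the union of the $\mathcal Q(\beta,\xi)$ over all envelopes with sum at most a given $B>1$, and $\Lambda_n=\log n$.

(ii) $\mathcal Q=\mathcal Q(\beta,\xi)$ with $\beta$ as in Example 3.6 and $1<a<2$, and $\Lambda_n=(\log n)^{2-a}$.

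If $p>1/2$, every sequence of estimators with property (3.1) satisfies
$$\liminf_{n\to\infty}\Big(\frac n{\Lambda_n}\Big)^{\alpha}\sup_{\mathbb Q\in\mathcal Q:\ \lambda\in\Theta_p}\mathbb E_{\mathbb Q}\|\widetilde\lambda_n-\lambda\|^2>0.$$
Conversely, one estimator, depending on neither $p$ nor $R$, has maximal risk $O((\Lambda_n/n)^\alpha)$ for every $p>0$.

For $p<1/2$ there is no loss. Indeed $q\le1+\sqrt{Bn}$, so $\pi_n(D)$ is bounded in terms of $B$ for $D\ge\sqrt n\log n$, and Theorem 3.2 gives the rate $n^{-\alpha}$.

The laws used in case (i) are close to the model of [Kr]. We call them *tie models*: given the covariate process, one Poisson count is drawn independently for each distinct covariate value, and it is repeated whenever that value is repeated. Each $Y_i$ then has law $\mathsf P_{\lambda(X_i)}$ given all the covariates, and only conditional independence fails. Deleting the repetitions leaves a design that is thin on a short interval; compare [APS] for such designs with independent data.

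The least favourable laws above depend on $n$. A loss also occurs for a single covariate process.

**Proposition 3.8.** There is one stationary covariate process whose tie model has $\sum_k\beta_k\le2$ for every $\lambda$, and which has the following property. For each $p>1/2$, every sequence of estimators satisfying (3.1) in this model has
$$\limsup_{n\to\infty}\Big(\frac{n\log\log n}{\log n}\Big)^{\alpha}\sup_{\lambda\in\Theta_p}\mathbb E\|\widetilde\lambda_n-\lambda\|^2>0.$$

## 4. Conditionally independent observations

Suppose now, as in [Kr], that the counts are independent given the covariates. They can then be generated from the covariates and an independent i.i.d. sequence, so the pairs have the same mixing coefficients as the covariates. Theorem 3.2 therefore applies, with bounded weights under the condition of Theorem 3.5(c). The lower bounds of Section 3 do not apply.

One may ask whether the estimator of [Kr] would work under such weak mixing. It uses the projection estimators $\check\lambda_{\mathfrak m}=n^{-1}\sum_i\sum_\eta Y_i\phi_\eta(X_i)\phi_\eta$. For $\Phi=1$, it selects a minimizer $\check{\mathfrak m}$ of
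$$-\|\check\lambda_{\mathfrak m}\|^2+(1+6400\,\widehat\mu)\,\frac{D_{\mathfrak m}\log(n+2)}n.$$
Here $\widehat\mu=1\vee\|\check\lambda_{\mathrm{aux}}\|_\infty^2$, and $\check\lambda_{\mathrm{aux}}$ is an auxiliary histogram estimator. We take it regular, with $M\le n^{1/3}$ cells.

**Proposition 4.1.** Let $\theta>1$ and $\lambda\equiv1$, and take the histograms of Theorem 3.5(b). For all large $n$ there is a stationary covariate process with uniform marginals and $\beta_k\le k^{-\theta}$ such that, with conditionally independent counts,
$$\mathbb E\|\check\lambda_{\check{\mathfrak m}}-\lambda\|^2\gtrsim(n\log n)^{-(\theta-1)/2}.$$

The oracle inequality of [Kr] would bound this risk by a multiple of $\log n/n$. For $\theta<3$, it therefore cannot hold uniformly over such covariate processes.

## 5. Conclusion and outlook

Summable mixing preserves the $L^2$ rates for known smoothness. Adaptation without loss requires more, namely $\sum_{k\ge j}\beta_k=O(1/\log j)$, and between the two conditions the loss is of order $\Pi_n$.

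Three questions remain open here. We do not know whether the factor $\Pi_n$ can be attained without knowledge of $\xi$ and the envelope. We have not addressed the efficient computation of $\widehat\vartheta_{\mathfrak m}$. Finally, Proposition 4.1 shows that $\theta\ge3$ is necessary for the estimator of [Kr], but we have not proved that it is sufficient.

## Appendix A. Proofs of Section 3

### A.1. Proof of Proposition 3.1

Square (2.1) and apply the first bound of Lemma C.1 with $N=n$. ∎

### A.2. Proof of Theorem 3.2

The loss is at most $\xi^2$, so we may assume $n\ge10^5$. Put $b_{\mathfrak m}=\|\lambda-\lambda_{\mathfrak m}\|$ and $\rho_{\mathfrak m}=r_{\mathfrak m}/6$.

For a part $j\in\{1,2,3\}$ and a unit vector $u\in S_{\mathfrak m}$, consider the $K$ numbers $|\langle\bar V_l-\vartheta_{\mathfrak m},u\rangle|$ from that part. Let $\varrho_{\mathfrak m,j}$ be the supremum over $u$ of the $(\lfloor K/5\rfloor+1)$-th largest of them. Define
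$$\zeta_j=\max_{\mathfrak m}(\varrho_{\mathfrak m,j}-\rho_{\mathfrak m})_+,\qquad\zeta=\operatorname{med}(\zeta_1,\zeta_2,\zeta_3).$$

*Step 1: a deterministic bound.* Two of the parts have $\zeta_j\le\zeta$. So for each $\mathfrak m$ and $u$, at most $K+2K/5<3K/2$ blocks satisfy $|\langle\bar V_l-\vartheta_{\mathfrak m},u\rangle|>\rho_{\mathfrak m}+\zeta$. Every median is thus within $\rho_{\mathfrak m}+\zeta$ of $\langle\vartheta_{\mathfrak m},u\rangle$, and $\|\widehat\vartheta_{\mathfrak m}-\vartheta_{\mathfrak m}\|\le2(\rho_{\mathfrak m}+\zeta)$. By (2.1),
$$\|\widehat\lambda_{\mathfrak m}-\lambda\|\le4b_{\mathfrak m}+r_{\mathfrak m}+6\zeta\qquad\text{for all }\mathfrak m.$$
Since $b_{\mathfrak m}$ is non-increasing, $A(\mathfrak m)\le8b_{\mathfrak m}+r_{\mathfrak m}+12\zeta$.

The distance $\|\widehat\lambda_{\widehat{\mathfrak m}}-\widehat\lambda_{\mathfrak m}\|$ is at most $A(\mathfrak m)+r_{\widehat{\mathfrak m}}$ if $\widehat{\mathfrak m}\ge\mathfrak m$, and at most $A(\widehat{\mathfrak m})+r_{\mathfrak m}$ otherwise. By the definition of $\widehat{\mathfrak m}$, both bounds are at most $2A(\mathfrak m)+2r_{\mathfrak m}$. After truncation,
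$$\|\widetilde\lambda-\lambda\|\le20b_{\mathfrak m}+5r_{\mathfrak m}+30(\zeta\wedge\xi).\tag{A.1}$$

*Step 2: one part.* Fix $\mathfrak m$ and write $D=D_{\mathfrak m}$. We have $N\ge n/(20K)$ and $K\le401\ell_D$. By Lemma C.1, the centred block averages satisfy the moment conditions of Lemma C.2 with
$$s^2=80\,\xi^2\Phi^2BDK/n,\qquad\sigma=362\,\xi\Phi\sqrt{D\pi_n(D)/n}.$$
Moreover $10(\sigma+2s/\sqrt K)\le3800\,\xi\Phi\sqrt{\omega_{\mathfrak m}D/n}\le\rho_{\mathfrak m}$.

Models with the same $K$ use the same blocks. By Lemma D.1, the $K$ blocks of one part coincide with independent copies outside an event of probability at most $K\beta_N\le20BK^2/n$. Summing over the possible values of $K$ gives, for $t>0$,
$$\Pr(\zeta_1>t)\le H(t)+\chi_n,\qquad H(t)=\sum_{\mathfrak m}\min\big(e^{-K_{\mathfrak m}/50},\,K_{\mathfrak m}^2s_{\mathfrak m}^4t^{-4}\big),$$
where $\chi_n\le CB\ell_n^3/n$. The dimensions are distinct integers, so
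$$\int_0^\infty2tH(t)\,dt=\sum_{\mathfrak m}2K_{\mathfrak m}s_{\mathfrak m}^2e^{-K_{\mathfrak m}/100}\le\frac{C\xi^2\Phi^2B}n\sum_{D\ge1}\frac{\ell_D^2}{D^3}.$$

*Step 3: three parts.* If $\zeta>t$, two of the $\zeta_j$ exceed $t$. The $\zeta_j$ have the same law, and the parts are more than $\lfloor n/5\rfloor$ apart. Hence
$$\Pr(\zeta>t)\le3\big\{\Pr(\zeta_1>t)^2+\beta_{\lfloor n/5\rfloor}\big\}\le3\big\{2H(t)+\chi_n^2+5B/n\big\}.$$
We have $\chi_n^2\le CB^2/n$. Integrating against $2t\,dt$ over $[0,\xi]$ gives
$$\mathbb E(\zeta\wedge\xi)^2\le C\xi^2(\Phi^2B+B^2)/n.$$
Insert this into (A.1) and use $\omega_{\mathfrak m}D_{\mathfrak m}\ge B$. ∎

### A.3. Proof of Theorem 3.4

Let $q$ and $w$ be as in Section 2.4, and write $\ell=\ell_D$. Then $\beta_{q-1}\ge q\ell/(2n)$. For $q\ge2$ this follows from the minimality of $q$, and for $q=1$ from $\ell\le n$.

*Step 1: the runs.* Put $h=\lceil D\beta_{q-1}\rceil/D$ and $I=[0,h]$. Let $b_k=\min(h,\beta_k)$ for $k<q$, and $b_k=0$ for $k\ge q$. We use Lemma C.3 with the rates
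$$a_L=\frac{b_{L-1}-b_L}{2L},$$
which vanish for $L>q$. Then $\sum_LLa_L=h/2$, so $\bar m\le h/2$. The $k$-th mixing coefficient is at most $2\sum_{L>k}La_L=b_k\le\beta_k$.

Let $S=\sum_LLm_L$. Since $m_L\ge(b_{L-1}-b_L)/4$, summation by parts gives $S\ge\frac14\sum_{k<q}b_k$. We bound this sum in two ways.

- If $D\beta_{q-1}\le1$, then $h=1/D$ and $\sum_{k<q}b_k=hw$. Otherwise $h\le2\beta_{q-1}$ and $w=q$, so $\sum_{k<q}b_k\ge hw/2$.
- In both cases, $b_k\ge\beta_{q-1}$ for $k<q$.

Therefore
$$S\ge\frac{hw}8\qquad\text{and}\qquad S\ge\frac{q^2\ell}{8n}.\tag{A.2}$$
Define $\delta$ by $\delta^2h=\varepsilon\ell w/(128n)$. Multiplying the two bounds in (A.2) gives $\delta hq\le S$. Since $S\le q\bar m\le qh$, we also have $\delta\le1$.

*Step 2: the marks.* Put $t_L=hL/S$ for $L\le q$. Then
$$\sum_Lm_Lt_L=h\qquad\text{and}\qquad t_L\delta\le1.$$
For $\lambda\in\{\lambda_0,\lambda_1\}$, define laws of $(X,Y)$ as follows.

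- Under $\nu_0$, $X$ has density $(1-\bar mh^{-1}\mathbf 1_I)/(1-\bar m)$, and $Y\sim\mathsf P_1$ is independent of $X$.
- Under $\nu_L$, $X$ is uniform on $I$, and $Y$ given $X=x$ has law $\mathsf P_1+t_L(\mathsf P_{\lambda(x)}-\mathsf P_1)$.

The last expression is a probability measure. Indeed, $1\le\lambda\le1+\delta$ implies $\mathsf P_{\lambda(x)}\ge e^{-\delta}\mathsf P_1\ge(1-\delta)\mathsf P_1$, and $t_L\delta\le1$.

By Lemma C.3, the law of $Z_i$ is
$$\Big\{\mathsf P_1+\mathbf 1_I(x)\,\frac{\sum_Lm_Lt_L}h\,(\mathsf P_{\lambda(x)}-\mathsf P_1)\Big\}(dy)\,dx=\mathsf P_{\lambda(x)}(dy)\,dx.$$
This defines $\mathbb Q_0,\mathbb Q_1\in\mathcal Q(\beta,2)$. The law of the covariate process does not involve $\lambda$.

*Step 3: the divergence.* Let $\nu_L^0$ and $\nu_L^1$ be the mark laws under the two hypotheses. Since $\chi^2(\mathsf P_\mu\|\mathsf P_1)=e^{(\mu-1)^2}-1$, we have
$$\mathrm{KL}(\nu_L^1\|\nu_L^0)\le\chi^2(\nu_L^1\|\nu_L^0)\le t_L^2(e^{\delta^2}-1)\le2t_L^2\delta^2.$$
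By Lemma C.3 and (A.2), the divergence between the two laws of the sample is at most
$$8n\delta^2\sum_L\frac{m_Lt_L^2}L=\frac{8n\delta^2h^2}S\le\frac{64n\delta^2h}w=\frac{\varepsilon\ell}2.$$
Lemma C.4 completes the proof. ∎

### A.4. Proof of Theorem 3.5

(a) Apply Theorem 3.2 with $\omega_{\mathfrak m}=B+\Pi_n$, and recall that $B$, $\Phi$, $\xi$ and $\Pi_n$ are at least $1$.

(b) Let $D\le n$ be a power of two. Apply Theorem 3.4 with $\varepsilon=1$ and $\varphi=\mathbf 1_{[0,1]}$, so that $\Delta^2=D\pi_n(D)/(128n)$. The function $\lambda_1$ is a histogram with $D$ cells, and $\lambda_0$ is constant. The denominators in the definition of $\mathcal C_n$ are thus at most $D/n$ and $1/n$ respectively. Either alternative in Theorem 3.4 gives a ratio of at least $\pi_n(D)/(2048e)$.

If $D\le D'<2D$, then $\ell_D\le\ell_{D'}\le2\ell_D$, and (2.2) shows that $\pi_n(D')\le2\pi_n(D)$. Hence $\mathcal C_n\ge\Pi_n/(4096e)$.

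(c) As $n\to\infty$, $\pi_n(D)$ increases to $\ell_DG(D)$, where $G(D)=\sum_k\min(1/D,\beta_k)$. So $(\Pi_n)$ is bounded if and only if $G(D)=O(1/\ell_D)$. Since $\beta_k\le1/D$ for $k\ge BD$,
$$\sum_{k\ge BD}\beta_k\le G(D)\le\frac{\lceil\sqrt D\rceil}D+\sum_{k\ge\sqrt D}\beta_k.$$
The equivalence follows. ∎

### A.5. Proofs of Theorem 3.7 and Proposition 3.8

*Upper bounds.* Apply Theorem 3.2 to the trigonometric models, whose squared bias on $\Theta_p$ is $O(D^{-2p})$. Take $\omega_{\mathfrak m}=2B\ell_n$ in case (i), and $\omega_{\mathfrak m}=B+\Pi_n$ in case (ii). Evaluate the minimum at $D\asymp(n/\Lambda_n)^{1/(2p+1)}$.

*Bumps.* Fix a non-zero smooth $\varphi$ with values in $[0,1]$ and support in $(0,1)$. Let $\lambda_1=1+\delta\varphi((\cdot-x_0)/h)$, where $[x_0,x_0+h]\subset[0,1]$. Its coefficients satisfy $\theta_0\le1+\delta h$ and $|\theta_j|\lesssim\delta h(1+h|j|)^{-p-1}$ for $j\ne0$. Hence
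$$\sum_{j\ne0}|j|^{2p}\theta_j^2\lesssim\delta^2h^{1-2p}.$$
Since $R>1$, $\xi\ge2$ and $p>1/2$, there is $c_0=c_0(p,R)>0$ such that
$$\delta^2h\le c_0h^{2p}\quad\Longrightarrow\quad\lambda_1\in\Theta_p.\tag{A.3}$$

*Case (ii).* Apply Theorem 3.4 with $D=\lceil(n/\Lambda_n)^{1/(2p+1)}\rceil$. As $p>1/2$, Example 3.6 gives $\pi_n(D)\asymp\Lambda_n$. Hence
$$\Delta^2\asymp\delta^2h\asymp\varepsilon D^{-2p}\asymp\varepsilon(\Lambda_n/n)^\alpha.$$
Since $h\ge1/D$, (A.3) applies for a small fixed $\varepsilon<\eta$. For large $n$, (3.1) excludes the second alternative of Theorem 3.4. The first alternative is the claim.

*Tie models.* Given rates as in Lemma C.3, choose disjoint intervals $I_L\subset[0,1]$ of lengths $m_L$. Let $X$ be uniform on $I_L$ under $\nu_L$, and uniform on the rest of $[0,1]$ under $\nu_0$. Under all these laws, let $Y$ given $X$ have law $\mathsf P_{\lambda(X)}$. The result is a tie model with uniform marginal, and the sum of its mixing coefficients is at most $1+2\sum_LL^2a_L$.

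Suppose that, along a sequence of $n$, there are lengths $L\le n$ such that $h=m_L$ satisfies
$$L\log n/n\asymp h^{2p}\gtrsim n^{-\alpha}.\tag{A.4}$$
Place a bump on $I_L$ with $\delta^2h=\varepsilon L\log n/(8n)$. By (A.3), $\lambda_1\in\Theta_p$ for a small fixed $\varepsilon<\eta$.

Only $\nu_L$ differs between $\lambda_1$ and $\lambda_0\equiv1$, and $\mathrm{KL}(\mathsf P_\mu\|\mathsf P_1)\le(\mu-1)^2$. By Lemma C.3, the divergence between the two laws of the sample is at most $4nh\delta^2/L=\frac\varepsilon2\log n$. Lemma C.4 and (3.1) then show that the risk at $\lambda_1$ is $\gtrsim h^{2p}$ for large $n$ in the sequence.

*Case (i).* Use the single length $L=\lceil(n/\log n)^{1/(2p+1)}\rceil$, with rate $a_L=\min(1,B-1)/(2L^2)$. The mixing coefficients sum to at most $B$, and $h\asymp1/L$. So (A.4) holds for all large $n$, with $h^{2p}\asymp(\log n/n)^\alpha$.

*Proposition 3.8.* Use the lengths $L_j=\lceil\exp(\exp(2^j))\rceil$, $j\ge1$, with rates $a_{L_j}=2^{-j-1}L_j^{-2}$. The mixing coefficients sum to at most $2$, and $h_j=m_{L_j}\asymp2^{-j}/L_j$.

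Let $n_j$ be the smallest $n\ge3$ with $L_j\log n/n\le h_j^{2p}$. Then $n_j\ge L_j$ and $L_j\log n_j/n_j\asymp h_j^{2p}$. Also $\log n_j\asymp\log L_j$, so $\log\log n_j\asymp2^j$. Therefore
$$h_j^{2p+1}\asymp\frac{L_jh_j\log n_j}{n_j}\asymp\frac{\log n_j}{n_j\log\log n_j}.$$
Thus (A.4) holds along $(n_j)$, and the claim follows. ∎

## Appendix B. Proof of Proposition 4.1

Generate the covariates by Lemma C.3, with all the laws $\nu_0,\nu_L$ uniform on $[0,1]$. Use the single length $L=\lceil C_0\sqrt{n\log n}\rceil$ and the rate $a=L^{-1-\theta}/2$. The mixing coefficients are at most $L^{-\theta}\le k^{-\theta}$ for $1\le k<L$, and vanish for $k\ge L$. The counts are i.i.d. with law $\mathsf P_1$ and independent of the covariates.

Let $\Omega$ be the event that exactly one run meets $\{1,\dots,n\}$ and that it lies within this set. Since $na\to0$,
$$\Pr(\Omega)=(n-L+1)\,a\,(1-a)^{n+L-2}\ge na/2$$
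for large $n$. Conditionally on $\Omega$, the following two events have probability tending to one.

- The counts in the run add up to a number in $[L/2,2L]$.
- The other observations contribute at most $2$ to each bar of $\check\lambda_{\mathrm{aux}}$. Indeed, each contribution has mean at most $1$ and variance at most $2M/n$, and $M^2/n\to0$.

On these events the run contributes at most $2LM/n\le1$ to any bar, so $\widehat\mu\le9$. The penalty of the largest model $\mathfrak m^*$ is then at most $C_1\log n$, with $C_1$ numerical.

The whole run falls into one cell of $\mathfrak m^*$, and $D_{\mathfrak m^*}\ge n/2$. By the definition of $\check{\mathfrak m}$,
$$\|\check\lambda_{\check{\mathfrak m}}\|^2\ge\|\check\lambda_{\mathfrak m^*}\|^2-C_1\log n\ge\frac n2\Big(\frac L{2n}\Big)^2-C_1\log n\ge4\log n$$
if $C_0$ is large enough. The loss is then at least $\log n$. The risk is therefore $\gtrsim na\log n\asymp L^{1-\theta}$. ∎

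## Appendix C. Technical lemmata

**Lemma C.1.** Fix a law in $\mathcal Q(\beta,\xi)$ and a model of dimension $D$. Let $W=N^{-1}\sum_{i=1}^NV_i-\vartheta_{\mathfrak m}$. For every unit vector $u\in S_{\mathfrak m}$,
$$\mathbb E\|W\|^2\le\frac{4\xi^2\Phi^2BD}N,\qquad\mathbb E|\langle W,u\rangle|\le\xi\Phi\Big(4\sqrt{\frac wN}+2\sqrt{\frac{\ell_Dw}n}\Big).$$

*Proof.* For $k\ge1$, Lemma D.1 gives a copy $V_k^*$ of $V_k$ that is independent of $V_0$ and differs from $V_k$ with probability at most $\beta_k$. Since $\|V_i\|^2\le\xi^2\Phi^2D$,
$$|\mathbb E\langle V_0-\vartheta_{\mathfrak m},V_k-\vartheta_{\mathfrak m}\rangle|=|\mathbb E\langle V_0,V_k-V_k^*\rangle|\le2\xi^2\Phi^2D\beta_k.$$
The final bound also holds for $k=0$. Summing over $k$ gives the first claim, which is the variance bound of [Vi].

Put $U_i=\langle V_i,u\rangle=\psi(Y_i)u(X_i)$. Then $\mathbb EU_i^2\le\xi^2$ and $U_i^2\le\xi^2\Phi^2D$. So for every event $E$ of probability at most $\beta_k$,
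$$\mathbb E[U_i^2\mathbf 1_E]\le\xi^2\Phi^2\min(1,D\beta_k).\tag{C.1}$$
The same coupling and the Cauchy–Schwarz inequality give $|\operatorname{Cov}(U_0,U_k)|\le2\xi^2\Phi^2\min(1,D\beta_k)$. A sum of $l\le q$ consecutive $U_i$ thus has variance at most $4l\xi^2\Phi^2w$.

Cut $\{1,\dots,N\}$ into intervals of length $q$, the last possibly shorter. Apply Lemma D.1 separately to the odd and to the even intervals. Each of the two resulting sums of independent terms has variance at most $4N\xi^2\Phi^2w$. This accounts for the first term of the bound.

By (C.1), each replacement costs
$$\mathbb E|U_i-U_i^*|\le2\xi\Phi\sqrt{\beta_q\min(1,D\beta_q)}.$$
Finally, $\beta_q\le q\ell_D/n$ and $\min(1,D\beta_q)\le w/q$, which gives the second term. ∎

The next lemma is the argument of [LM], with a first moment in each direction.

**Lemma C.2.** Let $W_1,\dots,W_K$, $K\ge5$, be i.i.d. vectors in a Euclidean space. Suppose that $\mathbb E\|W_1\|^2\le s^2$ and that $\mathbb E|\langle W_1,u\rangle|\le\sigma$ for all unit $u$. Let $\varrho$ be the supremum over unit $u$ of the $(\lfloor K/5\rfloor+1)$-th largest of the $|\langle W_l,u\rangle|$. If $\rho\ge10(\sigma+2s/\sqrt K)$, then
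$$\Pr(\varrho>\rho+t)\le\min\big(e^{-K/50},\,K^2s^4t^{-4}\big)\qquad(t>0).$$

*Proof.* If $\varrho>t$, at least two of the $W_l$ have norm above $t$. Markov's inequality gives the second bound.

If $\varrho>\rho$, then
$$F=\sup_u\frac1K\sum_l\min(1,|\langle W_l,u\rangle|/\rho)>\frac15.$$
By Lemma D.2, $\mathbb EF\le(\sigma+2s/\sqrt K)/\rho\le1/10$, and hence $\Pr(F>1/5)\le e^{-K/50}$. ∎

We now describe the processes used in the lower bounds. Take rates $a_L\ge0$, $L\ge1$, with $\sum_LLa_L\le1/2$, and laws $\nu_0,\nu_1,\dots$ on a Polish space. Independently for each $t\in\mathbb Z$:

- with probability $a_L$, start a *run* covering the times $t,\dots,t+L-1$ and give it a *mark* drawn from $\nu_L$; with the remaining probability, start no run;
- independently of this, draw $F_t\sim\nu_0$.

Let $Z_i$ be the mark of the most recently started run that covers $i$. If no run covers $i$, let $Z_i=F_i$. Let $m_L$ be the probability that $Z_i$ comes from a run of length $L$, and put $\bar m=\sum_Lm_L$. These probabilities depend only on the rates.

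**Lemma C.3.** The sequence $(Z_i)$ is strictly stationary and has the following properties.

(a) $La_L/2\le m_L\le La_L$, and $Z_i\sim(1-\bar m)\nu_0+\sum_Lm_L\nu_L$.

(b) For $k\ge1$, the $k$-th mixing coefficient is at most $2\sum_{L>k}La_L$.

(c) Suppose that two such sequences differ only in their mark laws $\nu_L^1,\nu_L^0$ for $1\le L\le n$. Then the Kullback–Leibler divergence between the two laws of $(Z_1,\dots,Z_n)$ is at most
$$4n\sum_L\frac{m_L}L\,\mathrm{KL}(\nu_L^1\|\nu_L^0).$$

*Proof.* The sequence is a shift-equivariant function of an i.i.d. sequence, hence stationary.

(a) A run of length $L$ covering $i$ has $L$ possible starting times. Given such a run, the probability that a later run also covers $i$ is at most $\sum_{L'}L'a_{L'}\le1/2$. The formula for the marginal follows by conditioning on the positions of the runs.

(b) Replace all variables drawn at times $t\le0$ by independent copies. This produces a copy of $(Z_i)_{i\ge k}$ that is independent of $(Z_i)_{i\le0}$. It equals the original unless, in one of the two versions, a run started at some $t\le0$ covers $k$. This has probability at most $2\sum_La_L(L-k)_+$. Now use the last assertion of Lemma D.1.

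(c) The sample is a function of the positions of the runs, the $F_t$, and the marks of the runs that meet $\{1,\dots,n\}$. For $L\le n$, the expected number of such runs of length $L$ is $(n+L-1)a_L\le4nm_L/L$. Apply the data processing inequality and the chain rule. ∎

**Lemma C.4.** Suppose that two laws of the sample satisfy $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le\kappa$, and let $\Delta=\|\lambda_1-\lambda_0\|$. Then every estimator satisfies
$$\mathbb E_1\|\widetilde\lambda-\lambda_1\|^2\ge\Delta^2/8\qquad\text{or}\qquad\mathbb E_0\|\widetilde\lambda-\lambda_0\|^2\ge\Delta^2e^{-2\kappa}/16.$$

*Proof.* Let $E=\{\|\widetilde\lambda-\lambda_1\|\le\Delta/2\}$. If $\mathbb Q_1(E)<1/2$, the first inequality holds. Otherwise data processing gives $\kappa\ge\frac12\log(1/\mathbb Q_0(E))-\log2$, so $\mathbb Q_0(E)\ge e^{-2\kappa}/4$. On $E$ we have $\|\widetilde\lambda-\lambda_0\|\ge\Delta/2$. ∎

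## Appendix D. Coupling and concentration inequalities

**Lemma D.1** (Berbee's coupling; see [Be] and [Vi]). Let $(Z_i)$ take values in a Polish space and have mixing coefficients at most $\beta_k$. Let $J_1<\dots<J_K$ be finite intervals of integers, with consecutive intervals at distance at least $k$. On an enlarged probability space there are independent vectors $Z_{J_1}^*=Z_{J_1},Z_{J_2}^*,\dots,Z_{J_K}^*$ such that $Z_{J_l}^*$ has the law of $Z_{J_l}$ and $\Pr(Z_{J_l}^*\ne Z_{J_l})\le\beta_k$.

Conversely, if $V^*$ has the law of $V$ and is independent of $U$, the mixing coefficient between $U$ and $V$ is at most $\Pr(V^*\ne V)$.

**Lemma D.2** (symmetrization, contraction and bounded differences; see [BLM], Chapters 6 and 11). Let $W_1,\dots,W_K$ be i.i.d. in a Euclidean space, and let $f:\mathbb R\to[0,1]$ be $1/\rho$-Lipschitz with $f(0)=0$. Then $F=\sup_{\|u\|=1}K^{-1}\sum_lf(\langle W_l,u\rangle)$ satisfies
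$$\mathbb EF\le\sup_{\|u\|=1}\mathbb Ef(\langle W_1,u\rangle)+\frac2\rho\sqrt{\frac{\mathbb E\|W_1\|^2}K},\qquad\Pr(F>\mathbb EF+t)\le e^{-2Kt^2}\quad(t>0).$$
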